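\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\let\proof\relax \let\endproof\relax
\usepackage{mathtools, amssymb, amsthm, cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wb}{\overline{w}}
\newcommand{\Ltwo}{\mathcal{L}_2}

\title{\LARGE \bf Reserve Fuel Versus Reserve Energy: A Dimension-Free Exchange Law\\ for Causal Control of Linear Systems with Ball-Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control energy is a common substitute for fuel when sizing the reserve that a vehicle needs against disturbances. However, fuel is the $\mathcal{L}_1$ norm of the control, and short, strong burns use little fuel but much energy. This paper examines when the substitution is valid. We consider a controllable linear time-invariant system that a causal, possibly nonlinear controller must bring to the origin at time $t_f$. Let $F(t_f)$ and $E(t_f)$ be the least worst-case reserves of fuel and energy. For disturbances bounded in Euclidean norm, we prove that $E(t_f)$ equals $\int_0^{t_f}(F(\tau)/\tau)^2\dd\tau$ up to absolute constants, independent of the system, its dimensions and the horizon. Both sides are finite exactly when the disturbance enters within the range of the actuators. The main step is a Gramian lower bound on fuel, proved by an information-theoretic argument. We deduce, with no range condition, that the least long-run fuel rate needed to keep the state bounded is within an absolute constant of the disturbance bound times an optimal $\mathcal{H}_\infty$ gain. When $m$ disturbance channels are bounded separately, the exchange law loses at most a factor of order $m$. An example attains this loss, and in it a nonlinear controller uses less fuel than every linear law by a factor of order $\sqrt{m}$.
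\end{abstract}

\section{Introduction} \label{sec:Introduction}
A vehicle in an uncertain environment must carry more fuel than its nominal mission requires. Padmanabhan \emph{et al.} \cite{PBDO} asked how large this reserve must be when a linear system is steered to the origin under bounded disturbances. They bounded the additional control \emph{energy} $\int|u|^2$ of a controller that knows the disturbance in advance. Energy has since served the same purpose under actuator malfunctions \cite{PO25} and temporal logic specifications \cite{DPOJ}. It is convenient because it leads to least-squares problems. The propellant used by a thruster, however, is proportional to $\int|u|$. The Cauchy--Schwarz inequality bounds fuel in terms of energy, but individual signals obey no reverse bound. Indeed, fuel-optimal transfers can be made with finitely many impulses \cite{Neustadt}, which have infinite energy. A reserve computed from energy might therefore be far too large.

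For a fixed stable linear time-invariant (LTI) loop, the worst long-run mean and root-mean-square controls are comparable, as testing with a sinusoid shows. The difficulty lies with nonlinear controllers, which can wait and then correct many modes with a few burns. Such controllers do not improve the optimal $\Ltwo$ gain \cite{KP86}, but they can improve the optimal peak-to-peak gain \cite{Stoorvogel}. Information theory provides limitations that apply to all causal controllers \cite{MD08}, including $\mathcal{L}_p$ bounds in discrete time \cite{FZ20}. Those bounds involve unstable poles and disturbance entropy, and are not matched to the energy reserve. To our knowledge, no lower bound on the fuel reserve was known that matches the energy reserve uniformly over systems.

In this paper we prove such a bound for controllable LTI systems and causal controllers. For disturbances in a Euclidean ball, it yields the \emph{exchange law}
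\begin{equation} \label{eq:law}
\frac{1}{12}\int_0^{t_f}\!\frac{F(\tau)^2}{\tau^2}\dd\tau \leq E(t_f) \leq C\int_0^{t_f}\!\frac{F(\tau)^2}{\tau^2}\dd\tau
\end{equation}
between the fuel reserve $F$ and the energy reserve $E$, where $C$ is absolute. These quantities are finite exactly when the disturbance enters within the range of the actuators. Without that condition, we show that linear $\mathcal{H}_\infty$ feedback is within an absolute factor of the least fuel rate for station keeping against such disturbances. The shape of the disturbance set matters. For the componentwise bounds of \cite{PBDO} on $m$ channels, $C$ becomes $Cm$, and this order is sharp. We do not compute $C$, and the value from our proof is large.

Section \ref{sec:Preliminaries} collects the facts we use and defines the two reserves. Section \ref{sec:Reserves} bounds the fuel reserve using Gramians and contains the main argument. Section \ref{sec:Laws} derives the exchange law and the station-keeping result, and Section \ref{sec:Example} gives the example for componentwise bounds.

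\section{Preliminaries} \label{sec:Preliminaries}
\subsection{Notation and Facts}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_I$ for the $\Ltwo$ norm on an interval $I$, omitting $I$ when it is the whole domain. For complex vectors and signals, $\langle\cdot,\cdot\rangle$ is the real part of the inner product. Signals on $\R_+$ or on a bounded interval are extended by zero. An \emph{absolute} constant depends on no data of the problem.

We use a theorem of Jacob and Partington \cite{JP01}. Let $T(t)$ be a strongly continuous contraction semigroup on a separable complex Hilbert space $H$, with generator $\mathcal{A}$. Let $\mathcal{C}$ be a scalar linear functional on the domain of $\mathcal{A}$, bounded in the graph norm. If $\|\mathcal{C}(s-\mathcal{A})^{-1}\| \leq (\operatorname{Re}s)^{-1/2}$ whenever $\operatorname{Re}s>0$, then for all $g$ in that domain,
\begin{equation} \label{eq:JP}
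\int_0^\infty|\mathcal{C}T(t)g|^2\dd t \leq C_0^2\|g\|_H^2 .
\end{equation}
The constant $C_0\geq1$ can be taken absolute. Otherwise there would be examples $(T_k,\mathcal{C}_k)$ with best constants above $k^2$, and their direct sum with the functional $\sum_k\mathcal{C}_k/(2k)$ would contradict the theorem.

We also use standard facts on Gaussian variables and on mutual information $\mathrm{I}(\cdot\,;\cdot)$ \cite{CT}. By the Poincar\'e inequality, a $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. For a standard Gaussian scalar $\xi$ and a square-integrable random variable $U\neq0$,
\begin{equation} \label{eq:infolow}
\mathrm{I}(\xi;U) \geq (\Ex\,\xi U)^2/(2\,\Ex\,U^2).
\end{equation}
If $\zeta$ is a standard Gaussian vector independent of $X$, $S=\Ex XX^T$ and $\sigma>0$, then
\begin{equation} \label{eq:infoup}
\mathrm{I}(X;X+\sigma\zeta) \leq \tfrac12\log\det\Big(I+\frac{S}{\sigma^2}\Big) \leq \frac{\operatorname{tr}S^{1/2}}{\sigma}.
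\end{equation}

\subsection{Problem Formulation}
Consider the system
\begin{equation} \label{eq:sys}
\dot{x}(t) = Ax(t)+Bu(t)+Dw(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^p$ and $w(t)\in\R^m$. Throughout, $(A,B)$ is controllable and $D\neq0$. For a given $\wb>0$, the set $\mathcal{W}$ consists of the measurable signals with $|w(t)|\leq\wb$ (the \emph{ball case}) or with $\max_k|w_k(t)|\leq\wb$ (the \emph{box case}). The model of \cite{PBDO} is the box case with $D=I$.

\begin{definition}[Controller]
A \emph{controller} for the horizon $t_f$ is a map from $w\in\mathcal{W}$ to an integrable input $u$ that steers \eqref{eq:sys} from $x(0)=0$ to $x(t_f)=0$. The map must be \emph{causal}: disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t]$.
\end{definition}

We impose neither linearity nor a bound on the thrust.

\begin{definition}[Fuel and Energy Reserves]
With infima taken over all controllers for the horizon $t_f$,
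\begin{align*}
F(t_f) &\coloneqq \inf\,\sup_{w\in\mathcal{W}}\int_0^{t_f}|u(t)|\dd t,\\
E(t_f) &\coloneqq \inf\,\sup_{w\in\mathcal{W}}\int_0^{t_f}|u(t)|^2\dd t.
\end{align*}
\end{definition}

Starting at the origin isolates the cost of the disturbance. From any $x_0$, superposition shows that the worst-case fuel exceeds the nominal fuel by at most $F(t_f)$, and the excess tends to $F(t_f)$ as $x_0\to0$. Thus $F$ is the fuel version of the additive metric of \cite{PBDO} for causal controllers.

Both reserves are nondecreasing in $t_f$. Indeed, the odd part $\frac12(\alpha(w)-\alpha(-w))$ of a controller $\alpha$ is a controller with no larger worst-case cost, and it is idle until the disturbance begins.

We call the disturbance \emph{matched} if $D=B\Gamma$ for some matrix $\Gamma$. This holds whenever $B$ has full row rank, as in the aircraft example of \cite{PBDO}. The controller $u=-\Gamma w$ then shows that $F(\tau)$ and $E(\tau)$ are $O(\tau)$.

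\section{Bounds on the Fuel Reserve} \label{sec:Reserves}
In this section we bound $F$ from both sides. Let $W_B(\tau)=\int_0^\tau e^{At}BB^Te^{A^Tt}\dd t$, define $W_D$ likewise, and set
\begin{equation*}
\gamma(\tau)^2 \coloneqq \lambda_{\max}\big(W_B(\tau)^{-1}[W_D(\tau)-W_D(\tau/2)]\big).
\end{equation*}
Call a real or complex solution of $\dot\varphi=-A^T\varphi$ a \emph{costate}. Then $\gamma(\tau)$ is the best constant in
\begin{equation} \label{eq:gamma}
\|D^T\varphi\|_{[0,\tau/2]} \leq \gamma(\tau)\|B^T\varphi\|_{[0,\tau]}.
\end{equation}
It is positive and continuous, and it is bounded in the matched case. Translates of costates are costates. Covering $[t,t']$ by intervals of length $\tau/2$ therefore gives
\begin{equation} \label{eq:cover}
\|D^T\varphi\|_{[t,t']}^2 \leq 2\gamma(\tau)^2\|B^T\varphi\|_{[t,t'+\tau]}^2 .
\end{equation}
In particular, $\gamma(\tau')\leq\sqrt2\,\gamma(\tau)$ whenever $\tau'\geq2\tau$.

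The upper bounds come from the usual completion of squares in $\mathcal{H}_\infty$ control \cite{ZDG}, with a time-varying level.

\begin{lemma}[Linear Feedback] \label{lem:feedback}
In the matched ball case, some linear time-varying state feedback is a controller with energy at most $32\wb^2\int_0^{t_f}\gamma^2$ and fuel at most $91\wb\int_0^{t_f}\gamma$.
\end{lemma}

\begin{proof}
Put $\lambda(t)=8\gamma((t_f-t)/4)^2$. On $I=[t_f-\tau,t_f-\tau/2]$, apply \eqref{eq:cover} with the point of $[\tau/8,\tau/4]$ that minimizes $\gamma$. This gives
$$
\int_I\frac{|D^T\varphi|^2}{\lambda} \leq \frac14\|B^T\varphi\|^2_{[t_f-\tau,\,t_f-\tau/4]}.
$$
Summing over $\tau=2^{-k}(t_f-t)$, $k\geq0$, we obtain $\int_t^{t_f}|D^T\varphi|^2/\lambda\leq\frac12\|B^T\varphi\|_{[t,t_f]}^2$. Hence
$$
P(t) \coloneqq \int_t^{t_f}e^{A(t-s)}\Big(BB^T-\frac{DD^T}{\lambda(s)}\Big)e^{A^T(t-s)}\dd s
$$
is positive definite for $t<t_f$. Let $z=P^{-1}x$ and $u=-B^Tz$. Since $\dot P=AP+PA^T-BB^T+DD^T/\lambda$,
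\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}x^TP^{-1}x &= -|u|^2+2z^TDw-|D^Tz|^2/\lambda\\
&\leq -|u|^2+\lambda|w|^2 .
\end{align*}
Thus $x^TP^{-1}x$ is bounded while $P\to0$, so $x(t_f)=0$. Moreover $\|u\|^2\leq\int\lambda|w|^2$, which gives the energy bound.

For the fuel, let $\tau_k=2^{-k}t_f$ and split $w$ into its restrictions to the intervals $[t_f-\tau_k,t_f-\tau_{k+1}]$. On the $k$th interval, $\lambda\leq16\gamma(s)^2$ for every $s\in[\tau_k/32,\tau_k/16]$. The response to this piece lasts at most $\tau_k$. By Cauchy--Schwarz, its fuel is at most $\sqrt8\,\wb\tau_k\gamma(s)$. Average over $s$, sum over $k$, and use $32\sqrt8<91$.
\end{proof}

The lower bound rests on the next lemma. The idea is to encode a random message in the disturbance. A causal controller that keeps returning the state to the origin must reveal part of this message through its input. An input that uses little fuel, however, carries little information in a given frequency band. The theorem of Jacob and Partington selects the band.

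Fix $f>0$. For $d\in\Ltwo(\R_+;\C^m)$ and an interval $I$, define
\begin{align*}
q_I(d) &\coloneqq \min_\varphi\big(f^2\|B^T\varphi\|_I^2+\|d-D^T\varphi\|_I^2\big),\\
q(d) &\coloneqq \int_{-3}^\infty q_{I_s}(d)\dd s,\qquad I_s=[s,s+3]\cap\R_+,
\end{align*}
where the minimum is over complex costates.

\begin{lemma}[Fuel Inequality] \label{lem:key}
There is an absolute constant $C_1\geq1$ with the following property. In the matched ball case with $\wb=1$, if $f>F(1)$, then $\|d\|^2\leq C_1q(d)$ for all $d$.
\end{lemma}

\begin{proof}
The map $q$ is a Hermitian quadratic form. Taking $\varphi=0$ gives $q(d)\leq3\|d\|^2$. Matching gives $\|d\|_I^2\leq(1+\|\Gamma\|^2/f^2)q_I(d)$, so
$$
\sigma \coloneqq \sup\{\|d\| : q(d)\leq1\}
$$
is finite. We must bound $\sigma$ by an absolute constant. Left shifts on $\R_+$ do not increase $q$, because $q_{I_s}(d(\cdot+t))\leq q_{I_{s+t}}(d)$ for $t\geq0$. Set $a=1/(12C_0)$ and $\varepsilon=a^2/2$. We may assume $\sigma\geq2/a$.

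\emph{Step 1: a narrowband pulse.} Choose $d_*$ with $q(d_*)\leq1$ and $\|d_*\|\geq\sigma/2$. In the Laplace domain, let $\hat g_*$ be the scalar outer function with $|\hat g_*|=|\hat d_*|$ on the imaginary axis \cite{Garnett}. Then $\hat d_*/\hat g_*$ is bounded and analytic in the right half-plane, with unit norm on the axis. Multiplication by it defines an isometry $\Theta:\Ltwo(\R_+;\C)\to\Ltwo(\R_+;\C^m)$ that commutes with right shifts, and $\Theta^*d_*=g_*$.

Give $H=\Ltwo(\R_+;\C)$ the equivalent Hilbert norm $\|g\|_H^2=\min\{q(d):\Theta^*d=g\}$. Since $\Theta^*$ commutes with left shifts, these form a contraction semigroup on $H$. For $\mathcal{C}g=g(0)$ we have $\mathcal{C}T(t)g=g(t)$ and $\mathcal{C}(s-\mathcal{A})^{-1}g=\hat g(s)$. Consider the unit vectors
$$
\kappa(t)=\sqrt{2/L}\;e^{-t/L+\ii\omega t},\qquad L>0,\ \omega\in\R,
$$
of $\Ltwo(\R_+;\C)$. Since $\|g_*\|_H\leq1$ and $\|g_*\|\geq\sigma/2$, inequality \eqref{eq:JP} for a multiple of $\mathcal{C}$ shows that the supremum of $\langle g,\kappa\rangle$ over $\|g\|_H\leq1$, $L$ and $\omega$ is at least $\sigma/(2C_0)=6a\sigma$. By density, we may therefore fix $L$, $\omega$ and a function $d$ supported in some $[0,T_0]$ such that
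$$
q(d)\leq1,\qquad \|d\|\leq\sigma,\qquad \langle d,\Theta\kappa\rangle\geq4a\sigma .
$$

Define $(M_\ell g)(t)=\frac1\ell\int_0^\ell e^{\ii\omega s}g(t-s)\dd s$. This is a causal contraction on $\Ltwo$ that commutes with $\Theta$. Since $\|e^{\ii\omega s}\kappa(\cdot-s)-\kappa\|^2=2-2e^{-s/L}$, we have $\|M_\ell\kappa-\kappa\|\leq a$ for $\ell\leq\varepsilon L$. From now on let
$$
\ell=\min\{\varepsilon L,1\},\qquad M=M_\ell,\qquad h=M_{\varepsilon L}\Theta\kappa .
$$
Then $\|h\|\leq1$ and
\begin{equation} \label{eq:corr}
\langle d,Mh\rangle\geq2a\sigma .
\end{equation}
Fix an integer $N$ with $NL\geq T_0+3$. For $0\leq j<N$, let $h_j$ and $d_j$ be $h$ and $d$ delayed by $t_j=jL$. For real $c_j$ and all $t$,
\begin{equation} \label{eq:pulses}
\Big\|\sum_jc_jh_j\Big\|^2\leq3\sum_jc_j^2,\qquad \sum_j|h_j(t)|^2\leq\frac1{\varepsilon L}.
\end{equation}
The first bound holds because the Gram matrix of the delayed copies of $\kappa$ has entries of modulus $e^{-|j-j'|}$. The second follows from $|h(t)|^2\leq\|\Theta\kappa\|^2_{[t-\varepsilon L,t]}/(\varepsilon L)$.

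\emph{Step 2: a random disturbance.} Let $\xi_0,\dots,\xi_{N-1}$ be independent real standard Gaussians, and let $v=\sum_j\xi_jh_j$. Let $w(t)$ be the nearest point to $v(t)$ in the ball of radius $r=1/(a\sqrt{\varepsilon L})$ in $\C^m$. The restriction of $w$ to $[0,t_j]$ depends only on $\xi_{<j}=(\xi_0,\dots,\xi_{j-1})$. For every deterministic $g\in\Ltwo$,
\begin{equation} \label{eq:moments}
\Ex\langle g,w\rangle^2\leq3\|g\|^2,\qquad \|\Ex[\xi_jw]-h_j\|\leq a^2 .
\end{equation}
For the first bound, $\langle g,w\rangle$ is odd in $\xi$, and it is $\sqrt3\|g\|$-Lipschitz by \eqref{eq:pulses}. For the second, $v(t)-w(t)$ is a $1$-Lipschitz function of $v(t)$ that vanishes on the ball. Gaussian integration by parts gives
$$
|\Ex[\xi_j(v(t)-w(t))]|\leq|h_j(t)|\Pr(|v(t)|\geq r),
$$
and this probability is at most $a^2$ by \eqref{eq:pulses}.

\emph{Step 3: the control reveals the message.} Let $\varphi_s$ attain $q_{I_s}(d)$. By controllability it is unique and continuous in $s>-3$, and it is zero for $s\geq T_0$. For integers $l\geq0$ with $l+2>t_j$, define an interval and a costate by
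\begin{align*}
J_{jl}&=[l,l+2]\cap[t_j,\infty),\\
\varphi_{jl}(t)&=\int_{l-1}^{l}\varphi_{s-t_j}(t-t_j)\dd s .
\end{align*}
For the remaining $l$, let $J_{jl}$ be empty and $\varphi_{jl}=0$. Put $y_{jl}=1_{J_{jl}}B^T\varphi_{jl}$ and
$$
\rho(t)=\int_{-3}^\infty1_{I_s}(t)|B^T\varphi_s(t)|^2\dd s .
$$
Then $\rho$ is supported in $[0,T_0+3]$, and $\int\rho\leq f^{-2}$. If $t\in J_{jl}$ and $s\in[l-1,l]$, then $t-t_j\in I_{s-t_j}$. Jensen's inequality and $q(d)\leq1$ thus give
\begin{align}
\sum_l|y_{jl}(t)|^2&\leq\rho(t-t_j), \label{eq:columns}\\
\sum_l\|d_j-D^T\varphi_{jl}\|^2_{J_{jl}}&\leq1. \label{eq:defect}
\end{align}

Let $w^l=1_{[l,l+1)}w$, so that $Mw^l$ is supported in $[l,l+2]$, and set
$$
Z_j=\sum_l\int_{J_{jl}}\langle D^T\varphi_{jl},Mw^l\rangle\dd t .
$$
This expression is a linear functional of $w$. By \eqref{eq:defect}, it differs from $\langle d_j,Mw\rangle$ by a functional of norm at most $1$. Hence $Z_j=\langle g_j,w\rangle$ for a deterministic $g_j$ with $\|g_j\|\leq2\sigma$. By \eqref{eq:corr}, $\langle g_j,h_j\rangle\geq2a\sigma-1$. Now \eqref{eq:moments} gives $\Ex Z_j^2\leq12\sigma^2$ and
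$$
\Ex\,\xi_jZ_j\geq2a\sigma-1-2a^2\sigma\geq a\sigma .
$$

To avoid questions of measurability, replace each $\xi_j$ in the definition of $w$ by a rounding of $\xi_j$ with finitely many values. Since $Z_j$ is Lipschitz in $\xi$, a fine enough rounding leaves
\begin{equation} \label{eq:Z}
\Ex Z_j^2\leq13\sigma^2,\qquad \Ex\,\xi_jZ_j\geq a\sigma/2 .
\end{equation}

Take a controller for the horizon $1$ with fuel at most $f$. Apply it on $[l,l+1]$ to the real and imaginary parts of $w^l/r$, and rescale. We obtain a complex input $u^l$ and state $x^l$ that depend causally on $w$, vanish outside $[l,l+1]$, and satisfy
\begin{equation} \label{eq:blockfuel}
\int|u^l|\leq\mu\coloneqq2rf .
\end{equation}
By time invariance, $(Mx^l,Mu^l,Mw^l)$ also solves \eqref{eq:sys}, and it is supported in $[l,l+2]$. Put
$$
X_j=-\sum_l\langle y_{jl},Mu^l\rangle .
$$
Integrating the derivative of $\langle\varphi_{jl}(t),Mx^l(t)\rangle$ over $J_{jl}$ yields
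$$
X_j-Z_j=\sum_l\langle\varphi_{jl}(t_j),Mx^l(t_j)\rangle .
$$
By causality, the right side is a function of $\xi_{<j}$.

Let $Y=X+\sigma\zeta$, with $\zeta$ an independent standard Gaussian vector. Then $Z_j+\sigma\zeta_j$ is a function of $(Y,\xi_{<j})$. The chain rule, \eqref{eq:infolow} and \eqref{eq:Z} give
\begin{equation} \label{eq:reveals}
\mathrm{I}(\xi;Y)=\sum_j\mathrm{I}(\xi_j;Y,\xi_{<j})\geq\beta N,\qquad \beta=\frac{a^2}{112}.
\end{equation}

\emph{Step 4: fuel limits the information.} We first record where the large burns occur. This costs few bits, as in entropy estimates for $\ell_1$ balls \cite{Schutt}. Let $Q_k=[k\ell,(k+1)\ell)$. For $0\leq k<2NL/\ell$ and a constant $\Lambda>2$, define
$$
s_k=\frac1{\mu\ell}\int_{Q_{k-1}\cup Q_k}\sum_l|u^l|,\qquad \nu_k=\lfloor s_k/\Lambda\rfloor .
$$
The definition of $M$ gives
\begin{equation} \label{eq:envelope}
\sum_l|Mu^l(t)|\leq\mu\Lambda(1+\nu_k),\qquad t\in Q_k .
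\end{equation}
If $\ell=1$, then $s_k\leq2$ by \eqref{eq:blockfuel}, and $\nu=0$. Otherwise $\ell=\varepsilon L$. The cells then meet at most $2NL+2\leq3NL$ of the blocks $[l,l+1)$. Both the number of cells and $\sum_ks_k$ are thus at most $N'=6N/\varepsilon$. Summing $\Lambda^{N'/\Lambda-\sum_k\nu_k}$ over all nonnegative integer sequences shows that $\nu$ takes at most
$$
\Lambda^{N'/\Lambda}(1-1/\Lambda)^{-N'}
$$
values. Fix an absolute $\Lambda$ for which this is at most $e^{\beta N/2}$. In both cases, $\nu$ has entropy at most $\beta N/2$, and $\Lambda\sum_k\nu_k\leq6N/\varepsilon$.

Let $y(t)^2=\sum_j\rho(t-t_j)$ with $y\geq0$. This function vanishes outside $[0,2NL]$, and $\int y^2\leq N/f^2$. Also $\int_{Q_k}y^2\leq1/f^2$, because $\ell\leq L$. Hence
\begin{equation} \label{eq:y}
\int y\leq2N\sqrt L/f,\qquad \int_{Q_k}y\leq\sqrt L/f .
\end{equation}

Now condition on a value of $\nu$, and take all expectations conditionally. Let $S=\Ex XX^T$ and $G=S^{-1/2}X$, using the pseudoinverse if needed. Then $\Ex GG^T\preceq I$, so \eqref{eq:columns} implies
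$$
\Ex\max_l\Big|\sum_jG_jy_{jl}(t)\Big|\leq\Big(\sum_{j,l}|y_{jl}(t)|^2\Big)^{1/2}\leq y(t).
$$
Combining this with \eqref{eq:envelope} and \eqref{eq:y},
\begin{align*}
\operatorname{tr}S^{1/2}=\Ex\,G^TX&\leq\mu\Lambda\sum_k(1+\nu_k)\int_{Q_k}y\\
&\leq\frac{\mu\sqrt L}{f}\Big(2\Lambda+\frac6\varepsilon\Big)N\eqqcolon C_2N .
\end{align*}
The constant $C_2$ is absolute, since $\mu\sqrt L/f=2/(a\sqrt\varepsilon)$.

Both $X$ and $\nu$ are functions of $\xi$, so \eqref{eq:infoup} gives $\mathrm{I}(\xi;Y\mid\nu)\leq C_2N/\sigma$. Adding the entropy of $\nu$ and using \eqref{eq:reveals}, we find $\beta N\leq\beta N/2+C_2N/\sigma$. Therefore $\sigma\leq2C_2/\beta$.
\end{proof}

\begin{theorem}[Fuel Reserve] \label{thm:fuel}
There is an absolute constant $c>0$ such that, in the matched ball case, for every $t_f>0$,
\begin{equation} \label{eq:fuel}
c\,\wb\sup_{0<\tau\leq t_f}\tau\gamma(\tau)\leq F(t_f)\leq91\,\wb\int_0^{t_f}\gamma(\tau)\dd\tau .
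\end{equation}
In the matched box case, the same lower bound holds, and the upper bound holds with an extra factor $\sqrt m$.
\end{theorem}

\begin{proof}
The box lies between the balls of radii $\wb$ and $\sqrt m\,\wb$. By Lemma \ref{lem:feedback} and scaling, it remains to prove the lower bound in the ball case with $\wb=1$. We use the hole-filling iteration of Widman \cite{Widman}.

Fix $f>F(1)$ and a costate $\varphi$, and let $V(t)=\|D^T\varphi\|_{[0,t]}^2$. For $t\geq3$, apply Lemma \ref{lem:key} to $d=1_{[0,t]}D^T\varphi$. To bound $q_{I_s}(d)$, use $\varphi$ if $I_s\subset[0,t]$, and the zero costate otherwise. This gives
$$
V(t)\leq3C_1\big(f^2\|B^T\varphi\|^2_{[0,t]}+V(t)-V(t-3)\big).
$$
With $\vartheta=1-1/(3C_1)$, this reads
$$
V(t-3)\leq f^2\|B^T\varphi\|_{[0,t]}^2+\vartheta V(t).
$$
For an integer $K\geq1$, iterate $K$ times from $V(4K)$ to $V(7K)$. Bound $V(7K)$ by \eqref{eq:cover} with $\tau=1$. We obtain
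$$
V(4K)\leq\big(3C_1f^2+2\vartheta^K\gamma(1)^2\big)\|B^T\varphi\|^2_{[0,8K]}.
$$
Let $f\downarrow F(1)$, and apply the result to the time-rescaled system $(\tau A,\tau B,\tau D)$. For every $\tau>0$,
$$
\gamma(8K\tau)^2\leq3C_1F(\tau)^2/\tau^2+2\vartheta^K\gamma(\tau)^2 .
$$
Fix an absolute $K$ with $128K^2\vartheta^K\leq1/2$. The number $\Omega=\sup_{\tau\leq t_f}\tau^2\gamma(\tau)^2$ is finite because $\gamma$ is bounded. Multiply the last inequality by $(8K\tau)^2$ and take the supremum over $\tau\leq t_f/(8K)$. Since $F$ is nondecreasing,
$$
\Omega\leq192K^2C_1F(t_f)^2+\Omega/2,
$$
which proves the claim.
\end{proof}

\section{Exchange Between Fuel and Energy} \label{sec:Laws}
The Cauchy--Schwarz bound $F(t_f)^2\leq t_fE(t_f)$ cannot be reversed at a single horizon. For $\dot x=-x+u+w$, a controller may wait until the last unit of time. Thus $F$ stays bounded as $t_f\to\infty$, while $t_fE(t_f)$ diverges. The correct comparison involves all shorter horizons.

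\begin{theorem}[Exchange Law] \label{thm:law}
There is an absolute constant $C$ such that \eqref{eq:law} holds in the ball case for every $t_f>0$. In the box case it holds with $Cm$ in place of $C$. In both cases, the quantities in \eqref{eq:law} are finite if the disturbance is matched, and all are infinite otherwise.
\end{theorem}

\begin{proof}
Suppose first that the disturbance is not matched. Choose $\eta$ with $B^T\eta=0$ and $D^T\eta\neq0$, and a constant $w\in\mathcal{W}$ with $\eta^TDw>0$. Arrival at time $\tau$ requires
$$
\int_0^\tau\eta^Te^{-At}(Bu+Dw)\dd t=0 .
$$
Since $\eta^Te^{-At}B=O(t)$, $F(\tau)$ is bounded away from zero as $\tau\to0$. The integral in \eqref{eq:law} therefore diverges, and $E(t_f)\geq E(\tau)\geq F(\tau)^2/\tau\to\infty$.

Now let the disturbance be matched, so that $F(\tau)$ and $E(\tau)$ are $O(\tau)$. Theorem \ref{thm:fuel} gives $\wb\gamma(\tau)\leq F(\tau)/(c\tau)$. Lemma \ref{lem:feedback} then gives the upper bound with $C=32/c^2$. In the box case, apply that lemma with radius $\sqrt m\,\wb$.

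For the lower bound, we claim that for $0<\tau'<\tau$,
\begin{equation} \label{eq:increment}
F(\tau)\leq F(\tau')+\sqrt{\tau\,(E(\tau)-E(\tau'))}.
\end{equation}
Let $\alpha$ be a controller for the horizon $\tau$ with energy at most $E(\tau)+\delta$. Write a disturbance as $(w_1,w_2)$, split at time $\tau-\tau'$, and set
$$
\alpha_\pm(w_1,w_2)=\tfrac12\big(\alpha(w_1,w_2)\pm\alpha(w_1,-w_2)\big).
$$
For fixed $w_1$, the input $\alpha_-$ vanishes before $\tau-\tau'$ and defines a controller for the horizon $\tau'$. Hence some $w_2^*=w_2^*(w_1)$ gives $\|\alpha_-\|^2\geq E(\tau')-\delta$. By the parallelogram law,
$$
\|\alpha_+(w_1,w_2^*)\|^2\leq E(\tau)-E(\tau')+2\delta .
$$
The input $\alpha_+(w_1,w_2^*)$ compensates for the disturbance $(w_1,0)$. It is causal, because it depends on $w_2^*$ only after all of $w_1$ is known. Add a nearly fuel-optimal controller for the actual $w_2$. Cauchy--Schwarz and $\delta\to0$ give \eqref{eq:increment}.

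Let $\tau_k=2^{-k}t_f$ and $\Delta_k=E(\tau_k)-E(\tau_{k+1})$. Since $F(\tau_k)\to0$, iterating \eqref{eq:increment} gives
$$
F(\tau_k)/\sqrt{\tau_k}\leq\sum_{j\geq k}2^{-(j-k)/2}\sqrt{\Delta_j}.
$$
Monotonicity of $F$ and Young's convolution inequality yield
\begin{align*}
\int_0^{t_f}\frac{F(\tau)^2}{\tau^2}\dd\tau&\leq\sum_k\frac{F(\tau_k)^2}{\tau_k}\\
&\leq\frac{\sum_k\Delta_k}{(1-2^{-1/2})^2}\leq12E(t_f). \qedhere
\end{align*}
\end{proof}

The matching condition arises only from exact arrival. It disappears in \emph{station keeping}, where the state must merely remain bounded. Define the least fuel rate
$$
f_\infty\coloneqq\inf\,\limsup_{T\to\infty}\,\sup_{w\in\mathcal{W}}\frac1T\int_0^T|u(t)|\dd t .
$$
The infimum is over causal maps $w\mapsto u$ on $\R_+$ that keep the state bounded from $x(0)=0$, uniformly in $t$ and $w$. We compare it with the optimal gain from $w$ to $u$,
$$
\gamma^*\coloneqq\inf_{A+BK\text{ Hurwitz}}\|K(sI-A-BK)^{-1}D\|_{\mathcal{H}_\infty}.
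$$

\begin{theorem}[Station Keeping] \label{thm:station}
In the ball case, whether or not the disturbance is matched,
$$
(c/6)\,\wb\gamma^*\leq f_\infty\leq\wb\gamma^*,
$$
with $c$ as in Theorem \ref{thm:fuel}. Static linear state feedback achieves every rate above $\wb\gamma^*$. In the box case, the same statements hold with the upper bound and the achievable rates multiplied by $\sqrt m$.
\end{theorem}

\begin{proof}
The upper bounds follow from Cauchy--Schwarz.

We next show that $\gamma^*\leq4\gamma(T)$ for every $T>0$. Choose coordinates with $A=\operatorname{diag}(A_+,A_-)$, where $A_-$ is Hurwitz and $A_+$ has its spectrum in the closed right half-plane. If $A_+$ is absent, then $\gamma^*=0$. Otherwise, partition $x$, $B$ and $D$ accordingly, and let
$$
P_B=\int_0^\infty e^{-2t/T}e^{-A_+t}B_+B_+^Te^{-A_+^Tt}\dd t\succ0 .
$$
Define $P_D$ likewise. Summing translates of the square of \eqref{eq:gamma} by multiples of $T/2$, with weight $e^{-2t/T}$, gives $P_D\preceq2e^2\gamma(T)^2P_B$. So $P=P_B-P_D/(16\gamma(T)^2)$ is positive definite, and
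$$
A_+P+PA_+^T+\frac2TP=B_+B_+^T-\frac{D_+D_+^T}{16\gamma(T)^2}.
$$
For $V=x_+^TP^{-1}x_+$ and $u=-B_+^TP^{-1}x_+$, completing the square gives
$$
\dot V\leq-2V/T-|u|^2+16\gamma(T)^2|w|^2 .
$$
This feedback is stabilizing and has gain at most $4\gamma(T)$.

By controllability, choose $\delta>0$ with $\delta\|\varphi\|_{[0,1]}\leq\|B^T\varphi\|_{[0,1]}$ for all costates. Replace $B$ by $[B~~\delta I]$, and denote the resulting quantities by $F_\delta$ and $\gamma_\delta$. The new system is matched, and $\gamma_\delta(T)\geq\gamma(T)/\sqrt2\geq\gamma^*/6$ for integer $T\geq1$.

Run any station-keeping law until time $T-1$. Then use the added inputs to cancel $Dw$ and to steer the bounded state to the origin. The fuel for this last stage is bounded independently of $T$. Hence $\limsup_TF_\delta(T)/T\leq f_\infty$, while Theorem \ref{thm:fuel} gives $F_\delta(T)/T\geq c\,\wb\gamma^*/6$.
\end{proof}

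\begin{remark}
In the ball case, Theorem \ref{thm:station} limits what any scheme of coasting and burning can save in the worst case. Relative to energy-based linear design, the saving is at most an absolute factor, however many states, thrusters and disturbance channels the system has.
\end{remark}

\section{Oscillator Example} \label{sec:Example}
In this section we show that the dependence on $m$ is necessary in the setting of \cite{PBDO}. Let $n$ be even, and group the states into complex coordinates $z_k$ with dynamics
\begin{equation} \label{eq:osc}
\dot z_k=\ii\,3^kz_k+u_0+u_k+w_k,\qquad k=1,\dots,n/2 .
\end{equation}
The real input $u_0$ is a thruster shared by all modes. Each complex $u_k$ and $w_k$ represents two real channels. Thus $D=I$, $m=n$, and $B$ has full row rank. We take the box case with $\wb=1$.

\begin{proposition}[Componentwise Bounds] \label{prop:box}
Let $t_f\geq2\pi n$ be a multiple of $2\pi$. For the system \eqref{eq:osc},
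$$
F(t_f)\leq5t_f,\qquad \int_0^{t_f}\frac{F(\tau)^2}{\tau^2}\dd\tau\leq26\,t_f .
$$
Even with advance knowledge of $w$, steering from $x(0)=0$ to $x(t_f)=0$ requires worst-case energy at least $nt_f/3$, and every linear law $w\mapsto u$ that does so has worst-case fuel at least $t_f\sqrt{n/12}$.
\end{proposition}

\begin{proof}
We use a Riesz product \cite{Zygmund} as the thrust profile. For $|a_k|\leq1$, the function
$$
\Pi(t)=\prod_k\big(1+\operatorname{Re}(a_ke^{\ii3^kt})\big)
$$
is nonnegative. By uniqueness of balanced ternary expansions, $\int_0^{2\pi}\Pi=2\pi$ and $\int_0^{2\pi}e^{-\ii3^kt}\Pi\dd t=\pi a_k$.

During a period of length $2\pi$, the disturbance adds $b_k=\int e^{-\ii3^kt}w_k\dd t$ to $e^{-\ii3^kt}z_k$, where $|b_k|\leq2\sqrt2\pi<3\pi$. In the next period, apply $u_0=-3\Pi$ with $a_k=b_k/(3\pi)$. This removes every $b_k$ at a fuel rate of $3$.

For a horizon $\tau$, this rule handles all disturbances except those in a final interval of length at most $\min\{\tau,4\pi\}$. On that interval, also apply $u_k=-w_k$. Thus
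$$
F(\tau)\leq3\tau+\sqrt n\min\{\tau,4\pi\}.
$$
It follows that $F(t_f)\leq5t_f$, and that the integral is at most $18t_f+16\pi n\leq26t_f$.

If $w_k=e^{\ii3^kt}$, then arrival requires
\begin{equation} \label{eq:moment}
\int_0^{t_f}e^{-\ii3^kt}(u_0+u_k)\dd t=-t_f .
\end{equation}
Excite all modes in this way, sum \eqref{eq:moment} over $k$, and take real parts. Orthogonality of the cosines and Cauchy--Schwarz give $nt_f/2\leq\|u\|\sqrt{3nt_f/4}$. Hence $\|u\|^2\geq nt_f/3$.

For a linear law, let $u^{(k)}$ be the response when only mode $k$ is excited. By \eqref{eq:moment}, $\int|u^{(k)}|\geq t_f/\sqrt2$. Now excite all modes with independent random signs $\epsilon_k$. The Khintchine inequality in Euclidean space gives, pointwise in time,
$$
\Ex\Big|\sum_k\epsilon_ku^{(k)}\Big|\geq\Big(\frac13\sum_k|u^{(k)}|^2\Big)^{1/2}\geq\sqrt{\frac2{3n}}\sum_k|u^{(k)}| .
$$
Integrating shows that some choice of signs costs fuel at least $t_f\sqrt{n/12}$.
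\end{proof}

The constant $Cm$ in Theorem \ref{thm:law} therefore cannot be reduced below $m/78$. From $x(0)=0$, the least-squares law of \cite{PBDO} is linear in $w$. On this system it needs order $\sqrt n$ times the fuel of a controller that has no advance knowledge.

\section{Concluding Remarks} \label{sec:Conclusion}
For causal control of controllable LTI systems with Euclidean disturbance bounds, energy is a sound measure of reserve fuel, in the sense of \eqref{eq:law} and Theorem \ref{thm:station}. With componentwise bounds on $m$ channels, the energy-based station-keeping rate overstates the least fuel rate by at most a factor of order $\sqrt m$. The oscillator example shows that energy-based designs can lose this much.

Three questions remain. The first is to find useful numerical values for the constants. The second is to close the gap in \eqref{eq:fuel} at a single horizon, where the two sides can differ when many time scales contribute. The third is to find an exchange law for controllers with advance knowledge of the disturbance, which Theorem \ref{thm:law} does not cover.

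\end{document}
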